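# Transformers Can Beat Temporal Difference Learning Unless the Dynamics Are R-Diagonal

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear transformers pretrained on random policy evaluation tasks learn to run temporal difference learning (TD) in their forward pass. This could be because TD is the best algorithm available to them, or because the pretraining algorithm is itself TD. We separate the two explanations. For long contexts and isotropic Gaussian features and rewards, with the number of features proportional to the number of states, we determine the exact optimal value error over all linear transformers of bounded size. TD attains this error if and only if the centered transition operator is asymptotically R-diagonal. In that case, Monte Carlo pretraining has the same limiting loss as imitation of TD, up to a constant. In every other case, some transformer strictly beats TD, yet TD pretraining still aims at TD. The cost can be a factor of order $1/(1-\gamma)$.

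## 1 Introduction

In in-context reinforcement learning (ICRL), a network with frozen weights solves a new task by processing its experience in the forward pass. Such networks come from two kinds of pretraining. Supervised pretraining imitates a chosen algorithm (Laskin et al., 2022). Reinforcement pretraining only asks for good predictions or actions, so the network is free to find an algorithm of its own.

Wang et al. (2025a) identify what it finds for policy evaluation. They pretrain a linear transformer with TD on tasks with random features and rewards, and the learned weights execute batch TD. The architecture can also express other methods, and they liken the outcome to the RL community's own choice of TD over its competitors.

That comparison suggests that TD wins on merit. However, the features in these tasks cannot represent the value function, so the TD solution is biased, and the pretraining algorithm shares this bias. We therefore ask three questions.

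- **(Q1)** What is the best policy evaluation algorithm that a linear transformer can implement?
- **(Q2)** For which tasks is that algorithm TD?
- **(Q3)** When it is not TD, does reinforcement pretraining find the better algorithm?

We answer them for long contexts and isotropic Gaussian tasks in high dimension, and make three contributions.

First, we compute the optimal error over all linear transformers (Theorem 1). The lower bound allows any fixed depth, number of heads and number of memory rows, and arbitrary weight matrices of bounded norm. A single-head transformer without memory approaches the bound. The answer to (Q1) is TD plus a correction, which is given by two conditional expectations.

Second, we prove that **the correction vanishes if and only if the centered transition operator is R-diagonal** (Theorem 2). This condition from free probability involves neither the discount factor nor the number of features. It holds for long deterministic cycles and for mixtures of random permutations. It fails for all nondegenerate reversible chains and for Boyan's chain closed into a ring. When it holds, the Monte Carlo loss is asymptotically a constant plus the loss for imitating TD. This explains how TD can emerge from an objective that contains neither a teacher nor bootstrapping. For a family of partially observed tasks, we extend this conclusion to every architecture and every context length (Theorem 4).

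Third, we show that TD pretraining aims at TD whether or not TD is optimal (Theorem 3). With the same network and the same tasks, TD pretraining can converge to an error $1/(4(1-\gamma))$ times that of Monte Carlo pretraining (Corollary 2). This order is the largest possible.

## 2 Related Works

Question (Q1) has a counterpart in in-context regression, where the best one-layer linear transformer performs a step of preconditioned gradient descent (Ahn et al., 2023; Mahankali et al., 2023). We optimize over every fixed depth. The idea of projecting an unknown quantity onto rotation-equivariant polynomials of the data comes from matrix denoising (Ledoit and Péché, 2011; Semerjian, 2024). Brellmann et al. (2023) apply random matrix theory to least-squares TD with random features. They analyze that estimator and do not optimize over estimators.

Question (Q2) concerns the quality of the TD solution. Its squared error is at most $1/(1-\gamma^2)$ times that of the best linear fit (Tsitsiklis and Van Roy, 1997), and it is the value function of the best linear model (Parr et al., 2008). Scherrer (2010) compares it with residual minimization. The closest optimality results are those of Mou et al. (2020) and Amortila et al. (2023), who prove that TD has the optimal worst-case approximation factor up to constants in their observation models. Pretraining minimizes an average error, and optimality up to a constant does not determine the minimizer. We obtain the exact optimal average error and a necessary and sufficient condition for TD to attain it. R-diagonal operators were introduced by Nica and Speicher (see Nica and Speicher, 2006, Lecture 15). The averaging step in Theorem 4 is a real analogue of the mean value property of random scattering matrices (Mello et al., 1985).

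Question (Q3) belongs to the study of emergence in ICRL. Wang et al. (2025a) find an invariant set of TD pretraining for one layer. Wang et al. (2025b) prove that, as depth grows, the TD weights make the expected updates of both TD and Monte Carlo pretraining vanish. They use one-hot features, for which the TD solution is the true value function, so the two pretraining methods have the same target. Later works treat chain of thought (Xie et al., 2026a), softmax attention (Xie et al., 2026b), and control (Liang and Lai, 2026; Mo et al., 2026). They start from a TD-type construction and study its optimality for a pretraining objective or convergence toward it. To our knowledge, the best in-context algorithm under misspecified features has not been determined before.

## 3 Background

**Policy Evaluation.** A task is an irreducible transition matrix $p$ on $m$ states, a reward vector $r$, and a feature matrix $\Phi\in\mathbb R^{m\times d}$ of rank $d$ with rows $\phi(s)^\top$. Fix $\gamma\in(0,1)$. Let $\mu$ be the stationary distribution and $D=\operatorname{diag}(\mu)$. We multiply every function of the state by $D^{1/2}$, so that the $\mu$-weighted norm becomes the Euclidean norm $|\cdot|$. Define

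$$T=D^{1/2}pD^{-1/2},\qquad X=D^{1/2}\Phi,\qquad y=D^{1/2}r .$$

Jensen's inequality gives $\|T\|_{\rm op}\le1$. Let $\Pi$ project orthogonally onto the range of $X$, and put $\Pi^\perp=I-\Pi$ and $A=\Pi T\Pi$. The value function and the TD solution are

$$v=(I-\gamma T)^{-1}y,\qquad v_{\rm TD}=(I-\gamma A)^{-1}\Pi y .$$

For vectors that depend on a random task, write $\langle u,u'\rangle=\mathbb E[u^\top u']$ and $\|u\|^2=\langle u,u\rangle$. The mean square value error is $\operatorname{MSVE}(u)=\|u-v\|^2$.

**Linear Transformers.** We use the architecture of Wang et al. (2025a). The prompt $Z_0$ has $n$ context columns $(\phi,\gamma\phi',R)$, each holding a feature, the discounted next feature, and the reward. Its last column is the query $(\phi(s),0,0)$. Zero rows may be appended as memory. With the mask $M=\operatorname{diag}(I_n,0)$ and heads indexed by $i$, the layers compute

$$Z_{l+1}=Z_l+\frac1n\sum_iP_{l,i}Z_lMZ_l^\top Q_{l,i}Z_l. \tag{1}$$

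The output is minus the final entry in the reward row of the query column. Let $\Theta_B$ contain all transformers whose depth, number of heads, number of memory rows, and weight operator norms are at most $B$. The weights may depend arbitrarily on $m$ and on the task distribution.

With $G_l=Z_lMZ_l^\top/n$, a layer multiplies $Z_l$ on the left by $I+\sum_iP_{l,i}G_lQ_{l,i}$. By induction, the output is $\phi(s)^\top w_\theta(G)$, where $w_\theta$ is a polynomial in the Gram matrix $G$ of the context. In Sections 4–6 we take $n\to\infty$ first. The ergodic theorem then gives

$$G=\begin{bmatrix}\Sigma&\gamma C&b\\ \gamma C^\top&\gamma^2\Sigma&\gamma c\\ b^\top&\gamma c^\top&y^\top y\end{bmatrix},\qquad
\begin{aligned}\Sigma&=X^\top X,& C&=X^\top TX,\\ b&=X^\top y,& c&=X^\top T^\top y.\end{aligned} \tag{2}$$

We write $v_\theta=Xw_\theta(G)$.

A *Gram polynomial of size $B$* is a sum of at most $B$ vectors $XN_0GN_1\cdots GN_k$. Here $k\le B$, the $N_i$ are deterministic with operator norm at most $B$, and $N_k$ is a column. For $\theta\in\Theta_B$, the prediction $v_\theta$ is a Gram polynomial of size bounded in terms of $B$. The same holds for its derivative in any direction whose matrices have operator norm at most $B$.

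**Reinforcement Pretraining.** The expected update of multi-task TD($\lambda$) is $\theta\leftarrow\theta+\alpha\Delta_\lambda(\theta)$, where

$$\Delta_\lambda(\theta)=\langle\nabla_\theta v_\theta,\delta_\lambda(v_\theta)\rangle,\qquad
\delta_\lambda(u)=(I-\gamma\lambda T)^{-1}(y+\gamma Tu-u). \tag{3}$$

The case $\lambda=0$ is the long-context form of the pretraining in Wang et al. (2025a). The case $\lambda=1$ is Monte Carlo pretraining, which is gradient descent on $\frac12\operatorname{MSVE}$.

**Task Distributions.** We consider a sequence of task distributions with $m\to\infty$.

**Assumption 1.** The entries of $X$ and $y$ are independent $\mathcal N(0,1/m)$ variables, independent of $T$, and $d/m\to\rho\in(0,1)$.

**Assumption 2.** The normalized trace of every word in $T,T^\top$ converges in probability to a constant.

If $\mu$ is uniform, Assumption 1 says that features and rewards are i.i.d. standard Gaussians. In general, it says that they are isotropic in $L^2(\mu)$. Every deterministic sequence of chains satisfies Assumption 2 along a subsequence.

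**Free Probability.** The projection $\Pi$ is uniformly distributed and independent of $T$, so the two are asymptotically free (Voiculescu, 1991; Collins and Śniady, 2006). That is, there is a von Neumann algebra $\mathcal M$ with a faithful normal tracial state $\tau$, containing a contraction $t$ and a projection $\pi$ free from $\{t,t^*\}$, with $\tau(\pi)=\rho$. Normalized traces of polynomials in $T,T^\top,\Pi$ converge in probability to the traces of the same polynomials in $t,t^*,\pi$. Write $\|x\|_2^2=\tau(x^*x)$.

The free cumulants $\kappa$ are the multilinear functionals for which $\tau(x_1\cdots x_k)$ is the sum, over noncrossing partitions of $\{1,\dots,k\}$, of the product of the cumulants of the blocks. An element $x$ is *R-diagonal* if its only nonzero cumulants in $x,x^*$ are those of even order in which $x$ and $x^*$ alternate. Equivalently, multiplying $x$ by a free Haar unitary leaves all its mixed moments unchanged.

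## 4 Transformers Have an Optimal Policy Evaluation Algorithm

In this section, we answer (Q1). The TD solution uses $\Sigma$, $C$ and $b$ but ignores the block $c$ of (2). The additional information in $c$ is

$$\zeta=\Pi T^\top\Pi^\perp y=X\Sigma^{-1}\big(c-C^\top\Sigma^{-1}b\big).$$

This vector measures how the next feature correlates with the part of the reward that the current feature does not explain. Define

$$a=\pi t\pi,\qquad f=(1-\gamma t)^{-1},\qquad f_{\rm TD}=(1-\gamma a)^{-1}\pi,\qquad j=\pi t^*\pi^\perp .$$

The last three are the limits of the matrices that map $y$ to $v$, $v_{\rm TD}$ and $\zeta$. In particular, $\operatorname{MSVE}(v_{\rm TD})$ converges to $\mathcal E_{\rm TD}=\|f-f_{\rm TD}\|_2^2$.

Let $\mathcal A$ be the von Neumann algebra generated by $a$, with unit $\pi$. Let $E_{\mathcal A}:\pi\mathcal M\pi\to\mathcal A$ be the trace-preserving conditional expectation, which is the orthogonal projection for $\|\cdot\|_2$. Put

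$$g=E_{\mathcal A}[\pi fj^*],\qquad \nu=E_{\mathcal A}[jj^*],\qquad
\Gamma=\gamma^2\|gf_{\rm TD}\|_2^2+\lim_{\eta\downarrow0}\tau\big(g(\nu+\eta)^{-1}g^*\big). \tag{4}$$

**Theorem 1 (Optimal error).** Let Assumptions 1 and 2 hold.

(i) For every $B$,
$$\liminf_{m\to\infty}\ \inf_{\theta\in\Theta_B}\operatorname{MSVE}(v_\theta)\ \ge\ \mathcal E_{\rm TD}-\Gamma .$$

(ii) For every $\varepsilon>0$, there are $B$ and single-head transformers $\theta_m\in\Theta_B$ without memory rows such that
$$\limsup_{m\to\infty}\operatorname{MSVE}(v_{\theta_m})\ \le\ \mathcal E_{\rm TD}-\Gamma+\varepsilon .$$

The proof is in Appendix A.2, and it also identifies the optimal algorithm. When $\nu$ is invertible in $\mathcal A$, that algorithm is

$$v_{\rm TD}+g\,\big(\gamma v_{\rm TD}+\nu^{-1}\zeta\big),$$

where $g$ and $g\nu^{-1}$ are approximated by polynomials in $A,A^\top$. The main step is to show that arbitrary weight matrices cannot do better than such polynomials applied to $\Pi y$ and $\zeta$.

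## 5 The Optimal Algorithm Is TD Exactly for R-Diagonal Dynamics

We now answer (Q2). Let $\ell=\tau(t)$ and $\sigma^2=\tau(t^*t)-\ell^2$.

**Theorem 2 (When TD is optimal).** Let Assumptions 1 and 2 hold, and fix any $\lambda\in(0,1]$. The following are equivalent.

(a) The operator $t-\ell$ is R-diagonal.

(b) No linear transformer asymptotically beats TD, that is, $\Gamma=0$.

(c) Monte Carlo pretraining is imitation of TD. That is, for every $B$,
$$\sup_{\theta\in\Theta_B}\Big|\operatorname{MSVE}(v_\theta)-\mathcal E_{\rm TD}-\|v_\theta-v_{\rm TD}\|^2\Big|\longrightarrow0 .$$

(d) The TD(0) solution is an asymptotic equilibrium of TD($\lambda$) pretraining. That is, for every $B$, $\langle h,\delta_\lambda(v_{\rm TD})\rangle\to0$ uniformly over Gram polynomials $h$ of size $B$.

When these conditions hold, the optimal error is

$$\mathcal E_{\rm TD}=\frac1{(1-\gamma\ell)^2-\gamma^2\sigma^2}-\frac{\rho}{(1-\gamma\ell)^2-\gamma^2\rho\sigma^2}. \tag{5}$$

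The proof is in Appendix A.3. Condition (a) does not involve $\gamma$, $\rho$ or $\lambda$. Hence, if TD is optimal for one discount factor and one feature ratio, it is optimal for all of them. Condition (c) describes the entire loss landscape on $\Theta_B$. Any optimizer that brings the Monte Carlo loss within $\varepsilon$ of the optimum produces predictions within $\sqrt\varepsilon+o(1)$ of TD.

The criterion is easy to apply. Doubly stochastic chains below are made irreducible, if necessary, by a uniform restart of probability $1/m$. This does not change $t$.

**Corollary 1 (Examples).** Let Assumption 1 hold.

(i) TD is optimal for the deterministic cycle, for any fixed convex combination of independent uniform permutation matrices, and for lazy versions of these chains.

(ii) For reversible chains satisfying Assumption 2, $\Gamma\ge\rho(1-\rho)\gamma^2\sigma^2/16$. An improvement of this size is obtained by adding a scalar multiple of $\zeta$ to $v_{\rm TD}$.

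(iii) TD is not optimal for Boyan's chain on a ring, which moves from $s$ to $s+1$ with probability $q\in(0,1)$ and to $s+2$ otherwise, modulo $m$.

The proof is in Appendix A.4. TD can be optimal while being heavily biased. For the cycle, (5) equals $\frac{1-\rho}{(1-\gamma^2)(1-\gamma^2\rho)}$, whereas the best linear fit $\Pi v$ has limiting error $\frac{1-\rho}{1-\gamma^2}$. No transformer in any $\Theta_B$ asymptotically removes any part of this gap.

## 6 Transformers Do Inherit TD from TD Pretraining

We turn to (Q3). Any subset of the weights may be trained. We call $\theta$ an *equilibrium* if the corresponding components of $\Delta_\lambda(\theta)$ vanish. A *tangent* is a directional derivative of $v_\theta$ in the trained weights.

**Theorem 3 (What pretraining selects).**

(i) Consider any task distribution under which $X$ and $y$ have finite moments. If $\theta$ is an equilibrium for $\lambda=0$, then every tangent $h$ satisfies
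$$(1-\gamma^2)\,\|v_\theta-v_{\rm TD}\|^2\le\|v_\theta+h-v_{\rm TD}\|^2. \tag{6}$$

(ii) Under Assumptions 1 and 2 and condition (a), equilibria for any fixed $\lambda\in[0,1]$ satisfy (6) up to an additive $o(1)$. This is uniform over $\theta\in\Theta_B$ and directions of operator norm at most $B$.

(iii) Under Assumptions 1 and 2, for every $\varepsilon>0$ there is a transformer, of depth independent of $m$, with the following property. Train the matrix $P$ of its last layer by (3), from any initialization and with a sufficiently small step size. Then the predictions converge to a limit $u_\lambda$, and
$$\limsup_m\|u_0-v_{\rm TD}\|\le\varepsilon,\qquad \limsup_m\operatorname{MSVE}(u_1)\le\mathcal E_{\rm TD}-\Gamma+\varepsilon .$$

The proof is in Appendix A.5. Part (i) adapts the contraction argument of Tsitsiklis and Van Roy (1997), with $v_{\rm TD}$ in the role of the true value function. It says that an equilibrium of TD pretraining is close to TD whenever the linearized network can approximate TD, even if the network can also express something better. The resulting loss can be large.

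**Corollary 2 (The cost of inheriting TD).** Let $H\ge2$ be an integer and $\gamma=1-1/H$. Divide the states into clusters of size $H$, and let the next state be uniform in the current cluster. Under Assumption 1, for all $\rho$ sufficiently close to $1$,

$$\frac{\mathcal E_{\rm TD}}{\mathcal E_{\rm TD}-\Gamma}>\frac1{4(1-\gamma)} .$$

The proof is in Appendix A.6. Every prediction lies in the range of $X$, so the bound of Tsitsiklis and Van Roy (1997) caps this ratio at $1/(1-\gamma^2)$ for all tasks. In this example, the optimal weight vector is simply $\Sigma^{-1}\big(b+\frac{\gamma}{1-\gamma}c\big)$.

## 7 TD Can Be Optimal among All Algorithms

R-diagonality is a limiting form of invariance under rotation on one side. For Gaussian systems in which this invariance is exact, we can drop both linear attention and the limits.

Fix $X\in\mathbb R^{m\times d}$ of rank $d<m$, and $y\in\mathbb R^m$ with $|y|\le1$. Let $T$ be a random contraction such that $TO$ has the law of $T$ for every orthogonal $O$. A hidden state $S\in\mathbb R^m$ moves to

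$$S'=T^\top S+\mathcal N(0,I-T^\top T),$$

so $\mathcal N(0,I)$ is stationary. The feature is $X^\top S$ and the reward is $y^\top S$. The value function is $v^\top S$ and the TD solution is $v_{\rm TD}^\top S$, with $v$ and $v_{\rm TD}$ as in Section 3. The context consists of $n$ independent stationary transitions $(\phi,\gamma\phi',R)$. The query is the feature of an independent state $S\sim\mathcal N(0,I)$.

**Theorem 4 (Any architecture, any context length).** There is an absolute constant $K$ such that the following holds with $\varepsilon=K(1-\gamma)^{-6}/(m-d)$. Let $\hat v$ be any square-integrable function of the context and the query, and put $\mathcal D^2=\mathbb E(\hat v-v_{\rm TD}^\top S)^2$. Then

$$\Big|\mathbb E(\hat v-v^\top S)^2-\operatorname{MSVE}(v_{\rm TD})-\mathcal D^2\Big|\le2\varepsilon\mathcal D .$$

In particular, no algorithm has error below $\operatorname{MSVE}(v_{\rm TD})-\varepsilon^2$.

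The proof is in Appendix A.7. On these tasks, Monte Carlo pretraining of any network, including a softmax transformer, is approximately imitation of the population TD solution.

## 8 Conclusion

In-context TD has two distinct causes. TD pretraining aims at it on every task distribution. Among linear transformers on isotropic Gaussian tasks, it is the best algorithm exactly when the centered dynamics are R-diagonal. Observing TD after TD pretraining is therefore not evidence that TD is optimal. Outside the R-diagonal class, the Monte Carlo loss favors a strictly better algorithm.

This work has several limitations. First, Theorems 1 and 2 take the context length and then the dimension to infinity, with the transformer's size bounded and with the standard mask. Second, they require Gaussian features and rewards that are isotropic in $L^2(\mu)$, so they do not cover the exact task generator of Wang et al. (2025a). Third, we identify the function that an optimal transformer computes, and not its weights. Fourth, we prove convergence of pretraining only for the last layer. For fully trained networks, our results concern the loss landscape and the equilibria.

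## A Proofs

### A.1 Preliminaries

We use the following published facts. Words may be empty, and a word inside $\kappa$ stands for the list of its letters.

**(F1)** Free cumulants are norm continuous and, for a trace, cyclically invariant. Reversing the arguments and taking their adjoints conjugates a cumulant. A cumulant of order at least two vanishes if an argument is a scalar. Moreover,

$$\kappa(xx',W)=\kappa(x,x',W)+\sum_{W=W'W''}\kappa(x',W')\,\kappa(x,W''), \tag{7}$$

where the sum is over all splittings into a prefix and a suffix (Nica and Speicher, 2006, Lecture 11, in particular Theorem 11.12).

**(F2)** Let $\kappa^\pi$ denote the cumulants of $(\pi\mathcal M\pi,\tau/\rho)$. If $\{x_1,\dots,x_k\}$ is free from $\pi$, then $\kappa^\pi(\pi x_1\pi,\dots,\pi x_k\pi)=\rho^{k-1}\kappa(x_1,\dots,x_k)$ (ibid., Theorem 14.10).

**(F3)** For pairings $\mathfrak p,\mathfrak q$ of $2k$ points, let $\operatorname{dist}(\mathfrak p,\mathfrak q)$ be $k$ minus the number of loops in their union. This is a metric. For Haar $O\in\mathrm O(d)$,

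$$\mathbb E\prod_{l=1}^{2k}O_{i_li'_l}=\sum_{\mathfrak p,\mathfrak q}\mathbf 1_{\mathfrak q}(i)\,\mathbf 1_{\mathfrak p}(i')\operatorname{Wg}(\mathfrak p,\mathfrak q),\qquad \operatorname{Wg}(\mathfrak p,\mathfrak q)=O_k\big(d^{-k-\operatorname{dist}(\mathfrak p,\mathfrak q)}\big),$$

where the indicators require paired indices to agree (Collins and Śniady, 2006, Corollary 3.4 and Theorem 3.13).

**(F4)** For $N\ge3$, a function on $\mathrm{SO}(N)$ that is $L$-Lipschitz in Frobenius norm has variance $O(L^2/N)$ under Haar measure (Meckes, 2019, Theorem 5.17).

**(F5)** Under Assumption 1, the extreme eigenvalues of $\Sigma$ lie in any fixed neighborhood of $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$ with probability tending to one. Every moment of $\|X\|_{\rm op}$ and $|y|$ is bounded in $m$ (Davidson and Szarek, 2001, Theorem II.13).

Assumptions 1 and 2 are in force in the next three lemmas. Suppose a matrix $N$ is a fixed polynomial in $T,T^\top,\Pi$ and resolvents $(I-\beta T)^{-1}$, $(I-\beta A)^{-1}$ with $\beta\in[0,1)$. The *symbol* of the vector $Ny$ is the same expression in $t,t^*,\pi$.

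**Lemma A.1.** If $u,u'$ have symbols $x,x'$, then $u^\top u'\to\tau(x^*x')$ in $L^2$.

*Proof.* Write $u=Ny$ and $u'=N'y$. Given $(T,\Pi)$, the product $u^\top u'$ has mean $\operatorname{tr}(N^\top N')/m$ and variance $O(1/m)$. The mean is bounded. It converges in probability to $\tau(x^*x')$ because the Neumann series converge uniformly in operator norm. ∎

For a word $W$, we abbreviate $W(A,A^\top)$ to $W(A)$ and $W(a,a^*)$ to $W(a)$. The empty word gives $\Pi$ and $\pi$, respectively. The *basic vectors of degree at most $k$* are $W(A)\Pi y$ and $W(A)\zeta$ with $|W|\le k$. Their symbols are $W(a)$ and $W(a)j$.

**Lemma A.2 (Basic vectors can be computed).** Let $u$ be a fixed real linear combination of $v_{\rm TD}$ and basic vectors. For every $\varepsilon>0$, there are $B$ and single-head transformers in $\Theta_B$ with $\limsup_m\|v_\theta-u\|\le\varepsilon$. For finitely many such $u$, the transformers can share all weights except the last matrix $P$, and $v_\theta$ is linear in that matrix.

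*Proof.* Truncate the Neumann series of $v_{\rm TD}$, and expand $\zeta=\Pi T^\top y-\Pi T^\top\Pi y$. It then suffices to treat combinations of vectors $\Pi T_1\Pi\cdots T_k\Pi y'$, with $T_i\in\{T,T^\top\}$ and $y'\in\{y,T^\top y\}$.

Choose a polynomial $q$ with $|x^2q(x)-1|\le\eta$ on a compact neighborhood, within $(0,\infty)$, of the interval in (F5). Replace each $\Pi$ by $X\Sigma q(\Sigma)X^\top$. With probability tending to one, this changes each factor by at most $\eta$. By the moment bounds in (F5), the total error in $\|\cdot\|$ is $O(\eta)+o(1)$. The resulting vector is $X\Sigma w$, where $w$ is a combination of words in $\Sigma,C,C^\top$ applied to $b$ or $c$. We now compute it exactly.

Say that a row *stores $w'$ against $\psi$*, for $\psi\in\{\phi,\phi'\}$, if its entry in each context column is $w'^\top\psi$. Let $P$ have a single entry $1$, which selects a source row and a target row. Let $Q$ have a single nonzero block, a multiple of $I_d$ that cancels the factors $\gamma$ in the prompt. For any choice of $\psi,\tilde\psi\in\{\phi,\phi'\}$, such a layer writes to an unused memory row the context average of (source entry)$\,\cdot\,\psi$, stored against $\tilde\psi$. This average is:

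- $b$ or $c$, if the source is the reward row;
- $\Sigma w'$ or $C^\top w'$, if the source stores $w'$ against $\phi$;
- $Cw'$, if the source stores $w'$ against $\phi'$ and $\psi=\phi$.

Thus boundedly many layers and memory rows store every term of $w$ against $\phi$, leaving the original rows unchanged. In the last layer, $P$ reads minus the required combination of these rows and writes to the reward row, with $\psi=\tilde\psi=\phi$. The output is $\phi(s)^\top\Sigma w$. It is linear in the last $P$ because the query's reward entry is zero before that layer. For several $u$, store all their terms. ∎

**Lemma A.3 (Basic vectors control all transformers).** Let $u$ be a function of $(T,\Pi,y)$. For all sufficiently large $m$, every Gram polynomial $h$ of size $B$ satisfies

$$|\langle h,u\rangle|\le K_B\Big(\frac{\|u\|}{\sqrt d}+\sum_{h'}\big(\mathbb E(u^\top h')^2\big)^{1/2}\Big),$$

where $h'$ ranges over the basic vectors of degree at most $B+1$.

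*Proof.* Let $\Xi$ denote quantities of the form $K_B(1+\|X\|_{\rm op}+|y|)^{K_B}$, where the constant may change between occurrences. These depend only on $(\Sigma,y)$ and have bounded moments.

Expand each product defining $h$ according to the blocks of (2). Reading from the left, cut each resulting term at its first passage through the scalar reward coordinate, if there is one. This writes $h$ as a bounded number of terms

$$\omega\,XU_0C_1U_1\cdots C_kU_kx,\qquad k\le B .$$

Here $C_i\in\{C,C^\top\}$, and each $U_i$ is a product of copies of $\Sigma$ and deterministic blocks. The vector $x$ is $b$, $c$, or a deterministic vector of norm at most $B$. The scalar $\omega$ collects the remaining factors and satisfies $|\omega|\le\Xi$. Fix one term, and write its product with $u^\top$ as $\omega\psi$.

Choose an orthonormal basis $\Omega\in\mathbb R^{m\times d}$ of the range of $\Pi$, measurably in $\Pi$. The polar decomposition of a Gaussian matrix gives $X=\Omega O\Sigma^{1/2}$, where $O$ is Haar on $\mathrm O(d)$ and independent of $(T,\Pi,y,\Sigma)$. Condition on the latter variables. Put $\hat A=\Omega^\top T\Omega$, $\hat u=\Omega^\top u$ and $Y_i=\Sigma^{1/2}U_i\Sigma^{1/2}$. If $x$ is $b$ or $c$, then

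$$\psi=\hat u^\top(OY_0O^\top)\hat A_1(OY_1O^\top)\cdots\hat A_k(OY_kO^\top)\hat x, \tag{8}$$

with $\hat A_i\in\{\hat A,\hat A^\top\}$ and $\hat x\in\{\Omega^\top y,\Omega^\top T^\top y\}$. If $x$ is deterministic, the final factor $(OY_kO^\top)\hat x$ is replaced by $O\Sigma^{1/2}U_kx$.

**Claim 1.** $\operatorname{Var}_O\psi\le\Xi|u|^2/d$.

The function $\psi$ is $\Xi|u|$-Lipschitz and is a polynomial of degree at most $2k+2$ in $O$. A monomial of degree less than $d$ omits some row of $O$. Flipping the sign of that row shows that the monomial has the same mean on both components of $\mathrm O(d)$. For $d>4k+4$, the variance of $\psi$ therefore equals its variance on $\mathrm{SO}(d)$, and (F4) applies.

**Claim 2.** $|\mathbb E_O\psi|\le\Xi\sum_{h'}|u^\top h'|$.

If $x$ is deterministic, then $\psi$ is odd in $O$ and has mean zero. Otherwise, apply (F3) to the $2k'$ factors $O$ in (8), where $k'=k+1$. Their column indices are paired by the $Y_i$, giving a pairing $\mathfrak a$. Their row indices are paired by the $\hat A_i$ and by $\hat x\hat u^\top$, giving a pairing $\mathfrak b$. These two pairings form one loop, so $\operatorname{dist}(\mathfrak a,\mathfrak b)=k'-1$.

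The $(\mathfrak p,\mathfrak q)$ term is $\operatorname{Wg}(\mathfrak p,\mathfrak q)$ times two products of traces, in which matrices may appear transposed. The first has $k'-\operatorname{dist}(\mathfrak a,\mathfrak p)$ traces of words in the $Y_i$. The second has $k'-\operatorname{dist}(\mathfrak q,\mathfrak b)$ traces of words in the $\hat A_i$ and $\hat x\hat u^\top$.

Exactly one trace contains $\hat x\hat u^\top$, and it equals $\hat u^\top W(\hat A)\hat x$ for some $|W|\le k$. Every other trace is bounded by $d$ times a product of operator norms. The total exponent of $d$ is at most

$$k'-1-\operatorname{dist}(\mathfrak a,\mathfrak p)-\operatorname{dist}(\mathfrak p,\mathfrak q)-\operatorname{dist}(\mathfrak q,\mathfrak b)\le0$$

by the triangle inequality. Finally, $\hat u^\top W(\hat A)\hat x$ equals $u^\top W(A)\Pi y$ or $u^\top W(A)(\zeta+A^\top\Pi y)$. This proves the claim.

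We have $|\mathbb E[\omega\psi]|\le\mathbb E\big[\Xi\,(|\mathbb E_O\psi|+\sqrt{\operatorname{Var}_O\psi})\big]$. The two claims and the Cauchy–Schwarz inequality complete the proof. ∎

### A.2 Proof of Theorem 1

*Proof.* Let $\mathcal H_k$ be the span of $f_{\rm TD}$ and the symbols of the basic vectors of degree at most $k$. Polynomials in $a,a^*$ are $\|\cdot\|_2$-dense in $\mathcal A$. Hence the union of the $\mathcal H_k$ is dense in $\mathcal H$, the $\|\cdot\|_2$-closure of $\mathcal A+\mathcal Aj$.

Let $f^{(k)}$ be the orthogonal projection of $f$ onto $\mathcal H_k$. Its coefficients can be chosen real, since all the inner products involved are limits of real traces. Let $v^{(k)}$ be the corresponding combination of $v_{\rm TD}$ and basic vectors.

**Claim 1.** The squared distance from $f$ to $\mathcal H$ is $\mathcal E_{\rm TD}-\Gamma$.

Compressing $f(1-\gamma t)=1$ by $\pi$ gives $\pi f\pi\,(\pi-\gamma a)=\pi+\gamma\pi fj^*$. Multiplying on the right by $f_{\rm TD}$ gives $\pi f\pi=f_{\rm TD}+\gamma\pi fj^*f_{\rm TD}$. Therefore

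$$f-f_{\rm TD}=\pi^\perp f+\gamma\,\pi fj^*f_{\rm TD}+\pi f\pi^\perp .$$

These terms lie in the mutually orthogonal spaces $\pi^\perp\mathcal M$, $\pi\mathcal M\pi\supset\mathcal A$, and $\pi\mathcal M\pi^\perp\supset\mathcal Aj$. The first term projects to zero in $\mathcal H$, and the second projects to $\gamma gf_{\rm TD}$.

For $x\in\mathcal A$, we have $\tau((xj)^*\pi f\pi^\perp)=\tau(x^*g)$ and $\|xj\|_2^2=\tau(x\nu x^*)$. The projection of the third term therefore has squared norm

$$\sup_{x\in\mathcal A}\big\{2\operatorname{Re}\tau(x^*g)-\tau(x\nu x^*)\big\}. \tag{9}$$

With $\nu+\eta$ in place of $\nu$, the supremum is attained at $x=g(\nu+\eta)^{-1}$. Exchanging the suprema over $x$ and $\eta>0$ shows that (9) is the limit in (4). Thus the projection of $f-f_{\rm TD}$ onto $\mathcal H$ has squared norm $\Gamma$. The claim follows because $f_{\rm TD}\in\mathcal H$.

**Claim 2.** For every $B$ and all sufficiently large fixed $k$, uniformly over $\theta\in\Theta_B$,

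$$\operatorname{MSVE}(v_\theta)=\|f-f^{(k)}\|_2^2+\|v_\theta-v^{(k)}\|^2+o(1). \tag{10}$$

Let $u=v-v^{(k)}$. Its symbol is orthogonal to $\mathcal H_k$. By Lemma A.1, $\langle v^{(k)},u\rangle\to0$, and $u^\top h'\to0$ in $L^2$ for every basic vector $h'$ of degree at most $k$. Lemma A.3 then gives $\langle v_\theta,u\rangle\to0$ uniformly. Expanding $\|v_\theta-v^{(k)}-u\|^2$ proves (10).

The two claims prove (i). For (ii), choose $k$ large and apply Lemma A.2 to $v^{(k)}$. This gives the required error with a number $J$ of memory rows that does not depend on $m$.

To remove the memory rows, perform the construction using only the first $d-J$ features. The limiting error bound is unchanged because $(d-J)/m\to\rho$. Use the last $J$ rows of the $\gamma\phi'$ block as memory. Let $\Lambda$ be diagonal, with entry $\eta>0$ on those rows and $1$ elsewhere, and replace every $(P,Q)$ by $(\Lambda^{-1}P\Lambda,\Lambda Q\Lambda)$.

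Then $\Lambda Z_l$ obeys (1) with the original weights, starting from $\Lambda Z_0$. The initial query vanishes on the borrowed rows. The Gram matrix $\Lambda G\Lambda$ is within $2\eta\|G\|_{\rm op}$ of the one in which those rows are zero. By (F5), the prediction changes by $O(\eta)$ in $\|\cdot\|$, uniformly in $m$. A small fixed $\eta$ keeps the weights bounded and proves (ii). ∎

### A.3 Proof of Theorem 2

For $\beta\in(0,1)$, put $f_\beta=(1-\beta t)^{-1}$ and $g_\beta=E_{\mathcal A}[\pi f_\beta j^*]$, so that $g=g_\gamma$.

**Lemma A.4.** For any single $\beta\in(0,1)$, we have $g_\beta=0$ if and only if $t-\ell$ is R-diagonal.

*Proof.* Below, $W$ ranges over words in $t,t^*$. A word of length at least two either is alternating of even length or has two cyclically adjacent equal letters, and never both. By (F1), $t-\ell$ is therefore R-diagonal if and only if

$$\kappa(t,t,W)=0\quad\text{for every }W. \tag{11}$$

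**Claim 1.** $g_\beta=0$ if and only if $\kappa(f_\beta,t,W)=0$ for every $W$.

Write $\xi=\pi f_\beta j^*=\pi(f_\beta t)\pi-(\pi f_\beta\pi)(\pi t\pi)$. Let $W$ have length $k$, and let $W_\pi$ be the list of its compressed letters. Put $s_W=\sum_{W=W'W''}\kappa(t,W')\kappa(f_\beta,W'')$. By (7) and (F2),

$$\begin{aligned}
\kappa^\pi\big(\pi f_\beta t\pi,W_\pi\big)&=\rho^k\kappa(f_\beta,t,W)+\rho^ks_W,\\
\kappa^\pi\big((\pi f_\beta\pi)(\pi t\pi),W_\pi\big)&=\rho^{k+1}\kappa(f_\beta,t,W)+\rho^ks_W .
\end{aligned}$$

Subtracting gives

$$\kappa^\pi(\xi,W_\pi)=\rho^k(1-\rho)\,\kappa(f_\beta,t,W). \tag{12}$$

Now $g_\beta=0$ means that $\tau(\xi W(a))=0$ for all $W$. In the moment–cumulant expansion of $\tau(\xi W(a))/\rho$, one term is $\kappa^\pi(\xi,W_\pi)$. Every other term has a factor of the same form with a shorter word. By induction on length, all these moments vanish if and only if all these cumulants vanish. Equation (12) proves the claim.

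For the remaining claims we use the following case of (7):

$$\kappa(xt,t,W)=\kappa(x,t,t,W)+\kappa(t)\kappa(x,t,W)+\sum_{W=W'W''}\kappa(t,t,W')\kappa(x,W''). \tag{13}$$

**Claim 2.** Condition (11) implies $g_\beta=0$.

We show by induction on $k$ that $\kappa(t^k,t,W)=0$ for all $W$. For $k=0$, the first argument is a scalar. For the inductive step, take $x=t^k$ in (13). The first two terms vanish by the inductive hypothesis, and the sum vanishes by (11). Now sum with weights $\beta^k$ and apply Claim 1.

**Claim 3.** $g_\beta=0$ implies (11).

By Claim 1, $\kappa(f_\beta,t,W)=0$ for all $W$. Since $\beta f_\beta t=f_\beta-1$, we also have $\kappa(f_\beta t,t,W)=0$. Taking $x=f_\beta$ in (13) leaves

$$\sum_{W=W'W''}\kappa(t,t,W')\,\kappa(f_\beta,W'')=0\quad\text{for every }W .$$

The term with $W''$ empty is $\kappa(t,t,W)\tau(f_\beta)$, and all other terms have a shorter $W'$. Since $\kappa(f_\beta,t)=0$, we have $\tau(f_\beta)=1+\beta\tau(f_\beta)\tau(t)$, so $\tau(f_\beta)\ne0$. Induction on $|W|$ gives (11). ∎

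*Proof of Theorem 2.*

**(a) ⇔ (b).** If $g=0$, then $\Gamma=0$. If $g\ne0$, a small positive multiple of $g$ makes (9) positive, so $\Gamma>0$. Apply Lemma A.4 with $\beta=\gamma$.

**(b) ⇔ (c).** If $\Gamma=0$, then $f-f_{\rm TD}$ is orthogonal to $\mathcal H$. We may thus take $v^{(k)}=v_{\rm TD}$, and (10) becomes (c). If $\Gamma>0$, Theorem 1(ii) contradicts (c).

**(a) ⇔ (d).** Put $\beta=\gamma\lambda$. Since $1+\gamma tf_{\rm TD}-f_{\rm TD}=\pi^\perp+\gamma j^*f_{\rm TD}$, the symbol of $\delta_\lambda(v_{\rm TD})$ is $f_\beta\pi^\perp+\gamma f_\beta j^*f_{\rm TD}$. Its inner products with $W(a)$ and $W(a)j$ are, respectively,

$$\gamma\,\tau\big(W(a)^*g_\beta f_{\rm TD}\big)\qquad\text{and}\qquad\tau\big(W(a)^*g_\beta\big).$$

If $g_\beta=0$, Lemmas A.1 and A.3 give (d). If $g_\beta\ne0$, the second expression is nonzero for some $W$. Lemma A.2 approximates $W(A)\zeta$ arbitrarily well by Gram polynomials of bounded size, so (d) fails. Lemma A.4 completes the equivalence.

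**Formula (5).** Under (a), $f-f_{\rm TD}$ is orthogonal to $f_{\rm TD}$, so $\mathcal E_{\rm TD}=\|f\|_2^2-\|f_{\rm TD}\|_2^2$. Let $t_0=t-\ell$. In the word $(t_0^*)^it_0^k$, the only blocks with nonzero cumulant are pairs $(t_0^*,t_0)$, and only the nested pairing is noncrossing. Thus

$$\tau\big((t_0^*)^it_0^k\big)=\mathbf 1\{i=k\}\,\sigma^{2k}.$$

It follows that $\tau(t_0x)=0$ and $\|t_0x\|_2=\sigma\|x\|_2$ for every polynomial $x$ in $t_0$. By norm approximation, the same holds for $x=f$. Taking squared norms in $(1-\gamma\ell)f=1+\gamma t_0f$ shows that $\|f\|_2^2$ is the first fraction in (5).

By (F2), $a-\ell\pi$ is R-diagonal with variance $\rho\sigma^2$ under $\tau/\rho$. The same calculation shows that $\|f_{\rm TD}\|_2^2$ is the second fraction. ∎

### A.4 Proof of Corollary 1

*Proof.* (i) The cycle converges to a Haar unitary, which is R-diagonal (Nica and Speicher, 2006, Lecture 15). Independent uniform permutations converge in expected moments to free Haar unitaries (Nica, 1993). The normalized trace of a nontrivial reduced word is nonnegative with vanishing mean, so the convergence also holds in probability. Cumulants of free elements add, so linear combinations of these unitaries are R-diagonal. Laziness only rescales $t-\ell$.

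(ii) Here $t=t^*$, and we may assume $\sigma>0$. Freeness gives $\tau(g)=\rho(1-\rho)\kappa(f,t)$ and $\tau(\nu)=\rho(1-\rho)\sigma^2$. Restricting (9) to multiples of $\pi$ amounts to adding a multiple of $\zeta$ to $v_{\rm TD}$. The best such multiple lowers the limiting error by

$$\frac{\tau(g)^2}{\tau(\nu)}=\frac{\rho(1-\rho)\kappa(f,t)^2}{\sigma^2}.$$

The cumulant $\kappa(f,t)$ is the covariance of $(1-\gamma x)^{-1}$ and $x$ under the spectral law of $t$. The first function has derivative at least $\gamma/4$ on $[-1,1]$, so this covariance is at least $\gamma\sigma^2/4$.

(iii) We have $t=qz+(1-q)z^2$ for a Haar unitary $z$. Hence $\ell=0$ and $\kappa(t,t,t^*)=\tau(t^2t^*)=q^2(1-q)\ne0$, which violates (11). ∎

### A.5 Proof of Theorem 3

*Proof.* Let $T_\lambda=\gamma(1-\lambda)T(I-\gamma\lambda T)^{-1}$, so that $\|T_\lambda\|_{\rm op}\le\gamma$. With $e=v_\theta-v_{\rm TD}$,

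$$\delta_\lambda(v_\theta)=\delta_\lambda(v_{\rm TD})-(I-T_\lambda)e .$$

At an equilibrium, every tangent $h$ is orthogonal to the left side. Therefore

$$\begin{aligned}\|e+h\|^2&=\|e\|^2+\|h\|^2+2\langle h,T_\lambda e\rangle+2\langle h,\delta_\lambda(v_{\rm TD})\rangle\\
&\ge(1-\gamma^2)\|e\|^2+2\langle h,\delta_\lambda(v_{\rm TD})\rangle .\end{aligned}$$

For $\lambda=0$, the last term is zero because $h=\Pi h$ and $\Pi\delta_0(v_{\rm TD})=0$. This proves (i). For $\lambda>0$ under (a), it is $o(1)$ by Theorem 2(d). This proves (ii).

For (iii), apply Lemma A.2 jointly to $v_{\rm TD}$ and $v^{(k)}$, with $k$ large. The map from the trained weights $\theta$ to $v_\theta$ is linear, and the update is orthogonal to its kernel. On the orthogonal complement of the kernel, $\Delta_\lambda$ is affine with linear part $-F$, where

$$\theta^\top F\theta=\langle v_\theta,(I-T_\lambda)v_\theta\rangle\ge(1-\gamma)\|v_\theta\|^2>0\qquad(\theta\ne0).$$

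For small $\alpha$, the matrix $I-\alpha F$ is a strict contraction, so the iteration converges to an equilibrium.

For $\lambda=0$, choose $h$ in (6) so that $v_\theta+h$ is the approximation of $v_{\rm TD}$ from Lemma A.2. For $\lambda=1$, the limit minimizes MSVE over a space that contains the approximation of $v^{(k)}$. Sufficiently accurate approximations give both bounds. ∎

### A.6 Proof of Corollary 2

*Proof.* Here $t$ is a projection of trace $1/H$, and $f=1+(H-1)t$. Thus

$$\tau(f)=2-\tfrac1H,\qquad f^2=(H+1)f-H,\qquad\tau(f^2)=H+1-\tfrac1H .$$

Since $\pi f=\pi+(H-1)(a+j)$ belongs to $\mathcal H$, the optimal error is $\|\pi^\perp f\|_2^2=(1-\rho)\tau(f^2)$.

Let $e=f-f_{\rm TD}$ and $\delta=(1-\gamma t)e$. The TD equation gives $\delta=\pi^\perp\delta$. With $F=\pi^\perp f\pi^\perp$, we obtain $F\delta=\pi^\perp e=\pi^\perp f$. Hence $e=fF^{-1}f$, where the inverse is taken in $\pi^\perp\mathcal M\pi^\perp$. It follows that

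$$\mathcal E_{\rm TD}=\tau\big((\pi^\perp f^2F^{-1})^2\big)=\tau\Big(\big((H+1)\pi^\perp-HF^{-1}\big)^2\Big).$$

The element $F$ has spectrum in $[1,H]$. By (F2) applied to $\pi^\perp$, under $\tau/(1-\rho)$ it has mean $\tau(f)$ and variance $(1-\rho)\kappa(f,f)$. As $\rho\to1$, this variance tends to zero, so

$$\frac{\mathcal E_{\rm TD}}{1-\rho}\longrightarrow\Big(H+1-\frac H{\tau(f)}\Big)^2=\frac{\tau(f^2)^2}{\tau(f)^2}.$$

The ratio in the corollary therefore tends to $\tau(f^2)/\tau(f)^2>H/4$. ∎

### A.7 Proof of Theorem 4

**Lemma A.5.** Let $V$ be Haar on $\mathrm{SO}(N)$. Let $\alpha_k$ be the supremum of $\|\mathbb E[VY_1V\cdots Y_{k-1}V]\|_{\rm op}$ over contractions $Y_i$. Then $\alpha_k\le K_0k^3/N$ for an absolute constant $K_0$.

*Proof.* We take $K_0\ge3$, so the bound is trivial for $N\le2$. Let $N\ge3$. Write the product as $U=U_iU_i'$, where $U_0=I$ and $U_i=VY_1\cdots VY_i$. For antisymmetric $L$, differentiating the invariance $V\mapsto e^{sL}V$ gives $\sum_{i=0}^{k-1}\mathbb E[U_iLU_i']=0$.

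Multiply on the left by $L$ and sum over $L=e_le_{l'}^\top-e_{l'}e_l^\top$ with $l<l'$. The identity $\sum_LLYL=Y^\top-\operatorname{tr}(Y)I$ gives

$$(N-1)\,\mathbb EU=\sum_{i=1}^{k-1}\mathbb E\big[(U_i^\top-\operatorname{tr}(U_i)I)\,U_i'\big].$$

We have $|\mathbb E\operatorname{tr}U_i|\le N\alpha_i$ and $\|\mathbb EU_i'\|_{\rm op}\le\alpha_{k-i}$. The function $\operatorname{tr}U_i$ is $i\sqrt N$-Lipschitz, so its standard deviation is $O(i)$ by (F4). Hence, for an absolute constant $K_1$,

$$\alpha_k\le\frac{K_1k^2}N+2\sum_{i=1}^{k-1}\alpha_i\alpha_{k-i}.$$

Let $K_0=\max(2K_1,3)$. We show by induction that $\alpha_k\le K_0k^2/N$ whenever $K_0k^3\le N$. Indeed, the inductive hypothesis bounds the sum by $K_0^2k^5/(16N^2)\le K_0k^2/(16N)$. When $K_0k^3>N$, the bound $\alpha_k\le1$ suffices. ∎

*Proof of Theorem 4.*

**Claim 1.** $\big|\mathbb E[\Pi v\mid T\Pi]-v_{\rm TD}\big|\le\varepsilon$.

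Let $N=m-d$. Let $V$ be an independent Haar rotation of the range of $\Pi^\perp$, extended by zero. Replacing $T$ by $T(\Pi+V)$ preserves its law and leaves $T\Pi$ unchanged.

Put $F=(I-\gamma T\Pi)^{-1}$ and $Y=\Pi^\perp FT\Pi^\perp$. The matrix $Y$ is a contraction. To see this, let $u=\Pi^\perp u$ and $x=FTu$. Then $x=T(u+\gamma\Pi x)$, so $|x|^2\le|u|^2+\gamma^2|\Pi x|^2$, which implies $|\Pi^\perp x|\le|u|$. We therefore have the convergent expansion

$$\big(I-\gamma T(\Pi+V)\big)^{-1}=F+\sum_{k\ge1}\gamma^kFT\,V(YV)^{k-1}F .$$

By Lemma A.5, the mean of the sum over $V$ has operator norm at most

$$\frac{K_0}{N(1-\gamma)^2}\sum_{k\ge1}k^3\gamma^k\le\frac{6K_0}{N(1-\gamma)^6}.$$

Since $\Pi Fy=v_{\rm TD}$, the claim holds with $K=6K_0$.

**Claim 2.** With $u=\hat v-v_{\rm TD}^\top S$, we have $\big|\mathbb E[u\,(v-v_{\rm TD})^\top S]\big|\le\varepsilon\mathcal D$.

The variable $u$ is a function of the context, $\Pi S$ and $T\Pi$. The vector $\Pi^\perp S$ is centered and independent of $(T,\text{context},\Pi S)$. We may therefore replace $v$ by $\Pi v$.

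Given $T$, the context columns are independent centered Gaussians with covariance (2), which depends on $T$ only through $T\Pi$. Thus $T$ is conditionally independent of $(\text{context},S)$ given $T\Pi$. We may therefore replace $\Pi v$ by $\mathbb E[\Pi v\mid T\Pi]$. Claim 1 and the Cauchy–Schwarz inequality give the bound.

Expanding $\mathbb E\big(u-(v-v_{\rm TD})^\top S\big)^2$ and applying Claim 2 proves the first assertion. The second follows from $\mathcal D^2-2\varepsilon\mathcal D\ge-\varepsilon^2$. ∎
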